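\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\parskip \baselineskip
\newcommand{\Mod}{\mathrm{Mod}}

\title{Limits of compression with wildcards:\\
How many rows do the $k$-models of a BDD need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Wild and Semegni write the weight-$k$ models of a Binary Decision Diagram (BDD) as a disjoint union of wildcard rows. We ask how many rows are needed, in the worst case, when the BDD has $n$ variables and at most $s$ nodes. For $1\le k\le n/2$ and $s\ge 16n$ the answer is $\frac1n\binom nk\min_{0\le r<k/2}(rs/n^2)^r$, up to a constant factor in front and a constant factor in $s$. For fixed $k$ and linear $s$ this is $\Theta(n^{\lfloor k/2\rfloor})$. For $k=\lfloor n/2\rfloor$ it is smaller than $\binom nk$ by a factor $\Theta(n)\,2^{\Theta(n^2/s)}$. A deterministic algorithm meets the upper bound with polynomial delay between rows, and it also works for d-DNNFs.}
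\end{quote}

\section{Introduction}

Two notions are needed to state our question. The results are then outlined in 1.1 and compared with earlier work in 1.2.

First, let $H(x)$ be the number of 1's (the {\it weight}) of a bitstring $x$. The {\it $k$-models} of $\varphi:\{0,1\}^n\to\{0,1\}$ are its models of weight $k$. They form the set $\Mod(\varphi,k)$. Second, partition the variables into blocks and prescribe a feasible weight for each block. The set of bitstrings obeying these prescriptions is a {\it 01g-row}, or simply a {\it row}. A block of weight $t$ is displayed by the wildcard $g_t$, unless it is all 0 or all 1. Thus $(g_1,0,g_1,1,g_2,g_2,g_2)$ consists of $2\cdot3$ bitstrings of weight 4.

Wild and Semegni [WS] show how to turn a BDD of $\varphi$ into a partition of $\Mod(\varphi,k)$ into rows. Their running time is measured by the number of rows they produce. How many rows are really necessary? Let $\rho(\varphi,k)$ be the least number of rows that partition $\Mod(\varphi,k)$, and put
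$$R(n,k,s):=\max\{\rho(\varphi,k):\ \varphi(x_1,\ldots,x_n)\mbox{ has a BDD with at most $s$ nodes}\}.$$
All BDDs are ordered. Since the roles of 0 and 1 can be exchanged, it suffices to study $1\le k\le n/2$.

{\bf 1.1} Throughout, $m:=\lfloor (k-1)/2\rfloor$, and a power with exponent 0 equals 1. With $r$ ranging over integers, put
$$\Phi(n,k,s):=\frac1n\binom nk\ \min_{0\le r\le m}\Big(\frac{rs}{n^2}\Big)^r.\leqno(1)$$
The Theorem in Section 4 provides absolute constants $c,c'>0$ such that
$$\tfrac1{32}\,\Phi(n,k,cs)\ \le\ R(n,k,s)\ \le\ 120\,\Phi(n,k,c's)\qquad(1\le k\le n/2,\ s\ge16n).$$
The restriction on $s$ is mild, since a BDD that depends on all its variables has at least $n$ nodes. The upper bound is met by a deterministic algorithm with polynomial delay between consecutive rows. It holds as well for d-DNNFs [DM], which can be exponentially more succinct than BDDs. The lower bound comes from BDDs for which every row inside $\Mod(\varphi,k)$ is a single bitstring. So allowing the rows to overlap would not help.

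Here are two instances. For BDDs of linear size the 7-models, of which there can be $\Theta(n^7)$, always fit into $O(n^3)$ rows, and the exponent 3 is optimal. For $k=\lfloor n/2\rfloor$ the ratio $\binom nk/R(n,k,s)$ is superpolynomial exactly when $s=o(n^2/\log n)$.

Section 2 replaces BDDs by circuits that are better suited to recursion. Section 3 gives two methods of compression, which yield the terms $r=0$ and $r=m$ in (1). Section 4 proves the Theorem, except for one claim about the intermediate values of $r$. That claim is the main step, and it is proved in Section 5.

These are worst-case results: the algorithm need not come close to $\rho(\varphi,k)$ for an individual $\varphi$. The constants are large and have not been optimized. When $k$ grows, a constant factor in $s$ can change $\Phi$ by a factor exponential in $k$.

{\bf 1.2} The closest work is [WS]. Both of its compression methods place wildcards only on variables that are skipped by edges of the BDD. The BDD of the parity function has linear size and skips nothing, so for $k$ of the right parity both methods output $\binom nk$ rows. The a priori bound in [WS, 4.4] is exponential in the height of the BDD, and no lower bound is given there. In [ABJM] the $k$-models of a d-DNNF are enumerated individually.

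Several ingredients come from other areas. The case $s\ge n^2$ of the two bounds on $R$ is not new in substance. Its lower bound follows from the constant-weight codes of Graham and Sloane [GS], which we modify in Section 4. Its upper bound follows from Pikhurko's theorem [P] that, for $2\le k\le n$, some family of at most $\frac{6.239}{k}\binom n{k-1}$ sets of size $k-1$ has a member inside every $k$-subset of an $n$-set. Our Lemma 1 follows his recursion. To obtain polynomial delay it replaces his random choices by sums of residues, in the spirit of [KR] and [FR].

The exponent $\lfloor k/2\rfloor$ also occurs in Alon's decomposition of the {\it complete} $k$-uniform hypergraph into complete $k$-partite ones [A]. Lemma 2 extends to circuits a device familiar from that problem, namely fixing every second element. Such decompositions of arbitrary hypergraphs are studied in [KPSS], for fixed $k$ and with other cost measures. Lafourcade and Vardy [LV] relate the cardinality of a code to the size of its trellis by cutting the trellis into sections. This anticipates our upper bound in the special case of a code with a layered BDD. Finally, cutting a circuit where the degree crosses a threshold goes back to [VSBR], and the product structure at a gate of a DNNF is used in [BCMS]. What Section 5 adds is an average over the threshold, under which the probability of a cut compensates for the poor compression of its lightest part.

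\section{Rows and circuits}

We identify a bitstring with the set of positions of its 1's. A {\it 012-row} is a subcube, the symbol 2 meaning ``don't care''. A {\it swap} exchanges a 1 and a 0 of a bitstring.

{\bf 2.1} A product of rows on disjoint variable sets is a row. The bitstrings of a given weight in a 012-row form a row, if there are any. A {\it star} is a nonempty family of $k$-sets that share a $(k-1)$-set, its {\it centre}. Every star is a row. For instance $\{1,2,4\},\{1,2,5\},\{1,2,7\}$ make up $(1,1,0,g_1,g_1,0,g_1)$. In particular, every nonempty set of bitstrings of weight 1 is a row. Conversely, a row with more than one member has a block that is neither all 0 nor all 1. Hence:

(2)\quad A row with more than one member contains two members that differ by a swap.

{\bf 2.2} A {\it circuit} $C$ is an acyclic digraph of gates, all reachable from one output gate. Each gate $f$ has a variable set $V(f)$ and defines a set $[f]\subseteq\{0,1\}^{V(f)}$. There are three kinds of gates.
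\begin{itemize}
\item For a {\it leaf} $f$, the set $[f]$ is a 012-row or is empty. We allow $V(f)=\emptyset$, in which case the only 012-row consists of the empty string.
\item The sons of a {\it union gate} $f$ have variable set $V(f)$ and define pairwise disjoint sets. Their union is $[f]$.
\item A {\it product gate} $f$ has a left son $a$ and a right son $b$ with $V(f)=V(a)\uplus V(b)$, and a list of {\it admissible} pairs of integers. The set $[f]$ consists of the $(y,z)\in[a]\times[b]$ for which $(H(y),H(z))$ is admissible.
\end{itemize}
The admissible pairs only become important in Section 5. The variables of $C$ are those of its output gate, and $\Mod(C,k)$ is the set of bitstrings of weight $k$ which that gate defines. We write $C_f$ for the subcircuit with output gate $f$.

Call a leaf {\it proper} if its variable set is nonempty. Call a product gate {\it proper} if both sons have nonempty variable sets. The {\it size} $s(C)$ is the number of variables plus the number of proper gates.

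A BDD $B$ gives a circuit in which all pairs are admissible. The sinks become leaves without variables. A branching node with 0-son $a$ and 1-son $b$ becomes the union of $(0,2,\ldots,2)\times[a]$ and $(1,2,\ldots,2)\times[b]$, where the 2's stand for the skipped variables. One more product accounts for the variables above the root. Therefore
$$s(C)\le n+4|B|.\leqno(3)$$
A d-DNNF is treated alike: make its conjunctions binary, and supply missing variables by multiplying with leaves $(2,\ldots,2)$. The resulting size is linear in $n$ plus the number of wires.

{\bf 2.3} We say that $\Mod(C,k)$ can be {\it listed in $N$ rows} if a deterministic algorithm outputs a partition of it into at most $N$ rows with polynomial delay. The polynomial is in the length of the description of $C$ and does not depend on $k$. Three routine tools will be used.

{\it Substitution.} Constants can be substituted for variables by restricting the leaves and shifting the admissible pairs. This does not increase the size.

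{\it Counting.} Fix some bits, and prescribe the values of a bounded number of forms $\sum c_ix_i$ with integers $0\le c_i\le n$. The models that comply can be counted in polynomial time. To do so, tabulate at each gate, from the leaves upward, the number of bitstrings for each weight and each value of the forms.

{\it Prefix search.} Suppose one can decide in polynomial time whether a given prefix extends to a member of some set of bitstrings of polynomial length. Then backtracking lists that set with polynomial delay.

\section{Compressing by stars and by pairing}

The method of 3.1 gives a bound that does not depend on the size of the circuit. The method of 3.2 is the right one when the circuit is small or $k$ is small.

{\bf 3.1} If we delete the largest element of each $k$-model and group equal results, we obtain at most $\binom n{k-1}$ stars. A better choice of the deleted element gains a factor of order $k$. Put
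$$\tau(n,k):=\frac1k\binom n{k-1}=\frac1{n+1}\binom{n+1}k .$$

{\bf Lemma 1:} {\it Let $C$ be a circuit with $n$ variables and let $k\ge1$. Then $\Mod(C,k)$ can be listed in $60\,\tau(n,k)$ rows.}

{\it Proof.} For $k>n$ there is nothing to list, and for $k\le2$ the grouping just described suffices. So let $3\le k\le n$, and use induction on $n$. Split the variables into $V_1=\{1,\ldots,n_1\}$ and $V_2$, of cardinalities $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Write a model as $(X,Y)$ with $X\subseteq V_1$ and $Y\subseteq V_2$. We treat each pair $(k_1,k_2)=(|X|,|Y|)$ separately.

{\it Case 1:} $k_1=0$ or $k_2=0$. Substitute zeros and recurse on the other half. A random 2-set lies within one half with probability less than $1/2$, and hence so does a random $(k-1)$-set. The two pairs therefore cost at most $60\tau(n_1,k)+60\tau(n_2,k)\le30\tau(n,k)$ rows together.

{\it Case 2:} $1\le k_1\le n_1$ and $1\le k_2\le n_2$. Put $q:=\max(1,\lfloor k_1/5\rfloor)$, so that $k_1/10\le q\le n_1$. Fix a residue $t$ modulo $q$. Call $i\in X$ a {\it pivot} if the elements of $X\setminus\{i\}$ sum to $t$ modulo $q$. Let $N_t$ count the $(k_1-1)$-subsets of $V_1$ with sum $t$ modulo $q$. Let $U_t$ count the $k_1$-subsets of $V_1$ without a pivot.

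Group the models that have a pivot into stars, by deleting the least pivot. For each $X$ without a pivot, substitute $X$ and recurse on $V_2$. The number of rows is at most
$$N_t\binom{n_2}{k_2}+60\,U_t\,\tau(n_2,k_2).\leqno(4)$$
We choose $t$ to minimize (4), and bound the minimum by the average over $t$.

The average of $N_t$ is $\binom{n_1}{k_1-1}/q\le10\tau(n_1,k_1)$. A set $X$ has no pivot exactly when it misses the residue class of $\sum X-t$, and as $t$ varies this class runs through all classes. If $q=1$, no class is missed. If $q\ge2$, each class has at least $n_1/(2q)$ members in $V_1$, so a random $X$ misses a given class with probability at most $(1-\frac1{2q})^{k_1}\le e^{-5/2}<\frac1{12}$. Thus the average of $U_t$ is at most $\frac1{12}\binom{n_1}{k_1}$. By Vandermonde's identity, all pairs of Case 2 together cost at most
$$\sum_{k_1,k_2}\Big(10\,\tau(n_1,k_1)\binom{n_2}{k_2}+5\binom{n_1}{k_1}\tau(n_2,k_2)\Big)\le\Big(\frac{10}{n_1+1}+\frac5{n_2+1}\Big)\binom{n+1}k$$
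rows. Since $n_1+1$ and $n_2+1$ are at least $(n+1)/2$, this is at most $30\tau(n,k)$. Adding Case 1 gives the bound.

It remains to check the delay. The element $i$ is the least pivot of $X$ exactly when $i\in X$, no smaller member of its class is in $X$, and $\sum X\equiv t+i$. There is no pivot exactly when, for some (unique) residue $j$, the set $X$ misses class $j$ and $\sum X\equiv t+j$. For each $i$ or $j$ these conditions can be handled by counting as in 2.3. So we can compute (4). By prefix search we can also list the centres of the stars, and those pivot-free sets $X$ that extend to a model. The members of a star are found by trying every $i$. The recursion has depth $O(\log n)$ and is entered only for nonempty sets. $\square$

For $j\le k\le n/2$ one has $\binom n{j-1}\le\frac{2k}n\binom nj$. Consequently
$$\frac{60}k\binom n{k-1-2r}\le\frac{120}n\binom nk\Big(\frac{2k}n\Big)^{2r}\qquad(r\ge0,\ k\le n/2).\leqno(5)$$
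In particular Lemma 1 yields the term $r=0$ of (1).

{\bf 3.2} Consider $k=3$ and a BDD $B$ that skips no variables. Fix the node at which the second 1 of a model is read. The possible prefixes all have weight 1, so they form a row. The same holds for the suffixes, and each prefix combines with each suffix. The node thus accounts for a single row, such as $(g_1,0,g_1,{\bf 1},\overline g_1,\overline g_1,0)$. Hence $|B|$ rows suffice. In a general circuit we pair off the 1's from the leaves upward and record the gates where they meet.

{\bf Lemma 2:} {\it Let $C$ be a circuit with $n$ variables and size at most $s$, and let $1\le k\le n$. Then $\Mod(C,k)$ can be listed in
$$\frac{64}n\binom nk\Big(\frac{700\,ms}{n^2}\Big)^m\leqno(6)$$
rows.}

{\it Proof.} Suppose first that $k=2m+1$. For a gate $f$ and $x\in[f]$ we define a {\it signature} $\sigma_f(x)$, which is a set of pairs (gate, integer), and a {\it loose weight} $\ell_f(x)\in\{0,1\}$.

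A union gate inherits both from the son that contains $x$. At a leaf put $S':=\emptyset$ and $j:=H(x)$. At a product gate with sons $a,b$ and $x=(y,z)$ put $S':=\sigma_a(y)\cup\sigma_b(z)$ and $j:=\ell_a(y)+\ell_b(z)$. In these last two cases set
$$(\sigma_f(x),\ell_f(x)):=\begin{cases}(S',\,j)&\mbox{if }j\le1,\\ (S'\cup\{(f,j)\},\,0)&\mbox{if }j\ge2.\end{cases}$$
The gates in a signature $S$ are proper and distinct. Let $V(S)$ be the union of their variable sets. By induction, if $S=\sigma_f(x)$ then $\ell_f(x)$ is the weight of $x$ outside $V(S)$, and the integers in $S$ add up to its weight inside $V(S)$.

Put $[f]_S:=\{x\in[f]:\sigma_f(x)=S\}$. Let $S|d$ consist of the pairs in $S$ whose gate belongs to $C_d$. Define $K_S$ as the product of the sets $[d]_{S|d}$, where $d$ runs through those gates of $S$ that lie below no other gate of $S$. Note that $K_S$ depends on $S$ alone. We claim:

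(7)\quad If $[f]_S\ne\emptyset$, then $K_S$ is a row on $V(S)$, and $[f]_S=K_S\times Y$ for some set $Y$ of bitstrings of weight at most 1.

The proof is by induction from the leaves upward. At a leaf either $S=\emptyset$, or $[f]_S=K_S$ is the set of bitstrings of one weight in a 012-row. At a union gate the sons share the factor $K_S$, and we unite their sets $Y$.

Let $f$ be a product gate with sons $a,b$. Each gate of $S$ other than $f$ has a nonempty variable set inside $V(a)$ or inside $V(b)$. So $S$ determines the signatures $S_a,S_b$ at the sons, and no gate of one of them lies below a gate of the other. Write $[a]_{S_a}=K_{S_a}\times Y_a$ and $[b]_{S_b}=K_{S_b}\times Y_b$. Because a row has constant weight, admissibility depends only on the component in $Y_a\times Y_b$.

If $f$ does not occur in $S$, then $K_S=K_{S_a}\times K_{S_b}$. Take for $Y$ the members of $Y_a\times Y_b$ that have weight at most 1 and give an admissible pair. If $f$ occurs in $S$, then $S$ determines the pair of weights, and this pair is admissible since $[f]_S\neq\emptyset$. Hence
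$$K_S=[f]_S=K_{S_a}\times K_{S_b}\times Y_a'\times Y_b',$$
where $Y_a',Y_b'$ consist of the members of $Y_a,Y_b$ of weight 1. This is a row by 2.1, and (7) is proved.

Apply (7) to the output gate. The $k$-models with a given signature use either only the zero string of $Y$, or only its members of weight 1. So they form a row. The signature of a $k$-model has at most $m$ gates. Its integers, read in a fixed order of the gates, form a composition of $k$ or of $k-1$. Thus the number of rows is at most
$$2^k\sum_{r\le m}\binom sr\le2^k(es/m)^m .$$

To list the rows, encode signatures as bitstrings indexed by all pairs $(d,j)$. A prefix requires some pairs and forbids others. For each gate $f$ compute the set of triples
$$\big(H(x),\ \ell_f(x),\ \mbox{number of required pairs in }\sigma_f(x)\big),$$
where $x$ ranges over the members of $[f]$ whose signature has no forbidden pair. This can be done from the leaves upward in polynomial time, since the signatures at the two sons of a product gate are disjoint. Hence prefix search lists the signatures of $k$-models. The same computation, with more and more bits of $x$ prescribed, finds one $k$-model with a given signature. Trying all its swaps reveals the blocks of its row.

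If $k=2m+2$, classify the models by the position of their first 1 and substitute the bits up to that position. This gives at most $n$ instances of weight $2m+1$. For either parity we get at most $2^kn^{k-1-2m}(es/m)^m$ rows. Now (6) follows from $n^k\le k^k\binom nk$, from $(2k)^k\le(4m+4)^{2m+2}\le64\,(256m^2)^m$, and from $256e<700$. $\square$

\section{The worst-case number of rows}

{\bf 4.1} We first look at a function that cannot be compressed. Divide nine variables into the windows $\{1,2,3\}$, $\{4,5,6\}$, $\{7,8,9\}$. Require that every window has even weight and that $\sum ix_i\equiv0\pmod3$. There are nine 4-models, among them $\{1,2,4,5\}$ and $\{1,3,5,6\}$. A swap between two windows spoils their parities, and a swap inside a window spoils the sum. By (2), nine rows are needed.

The codes of [GS] take the sum modulo $n$. The windows allow a smaller modulus, and hence a smaller BDD, at the price of fewer models. This trade-off turns out to be the worst case.

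{\bf 4.2} Put $c_0:=4\cdot10^9$. The following claim is proved in Section 5.

\begin{itemize}
\item[(8)] Let $C$ be a circuit with $n$ variables and size $s$, and let $k\le n/2$. Let $r$ be an integer with $1\le r\le k/90$ and $c_0rs\le n^2$. Then $\Mod(C,k)$ can be listed in $\frac{120}n\binom nk(c_0rs/n^2)^r$ rows.
\end{itemize}

{\bf Theorem:} {\it Let $1\le k\le n/2$.

(a) For every circuit $C$ with $n$ variables, $\Mod(C,k)$ can be listed in $120\,\Phi(n,k,c_0s(C))$ rows. By 2.2 this applies to BDDs and d-DNNFs.

(b) For every $s\ge16n$ there is a function $\varphi$ of $n$ variables, having a BDD with at most $s$ nodes, such that $|\Mod(\varphi,k)|\ge\frac1{32}\Phi(n,k,s/1024)$ and no two $k$-models differ by a swap.

Consequently, for all $s\ge16n$,}
$$\tfrac1{32}\,\Phi(n,k,s/1024)\ \le\ R(n,k,s)\ \le\ 120\,\Phi(n,k,5c_0s).$$

{\it Proof.} The last statement follows from (a), (b), (2) and (3).

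(a) Put $s:=s(C)$, and let $r$ attain the minimum in $\Phi(n,k,c_0s)$. If $r=0$, use Lemma 1 and (5). Otherwise comparison with the term for 0 shows that $c_0rs/n^2\le1$. If $r\le k/90$, use (8). If $r>k/90$, then $r\le m<45r$, and so
$$(700ms/n^2)^m\le(c_0rs/n^2)^m\le(c_0rs/n^2)^r.$$
In this case Lemma 2 suffices.

(b) Put $p:=\lceil4n^2/s\rceil$. Then $p\le\lceil n/4\rceil\le n/2$, so $v:=n/p\ge2$. Put $w:=\lceil v\rceil\le2v$. Divide the variables into $p$ intervals, called windows, each of length $\lfloor v\rfloor$ or $w$. The {\it type} of a bitstring consists of the parities of its weights in the windows, together with $\sum ix_i$ modulo $w$. As in 4.1, every swap changes the type.

The bitstrings of any one type are accepted by a BDD that remembers the partial sum modulo $w$ and the parity within the current window. It has at most $2w(n-1)+3\le2wn\le4n^2/p\le s$ nodes. It remains to find a type with many bitstrings of weight $k$.

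At most $2^{p-1}w\le2^{p-1}n$ types occur in weight $k$. So one of them contains at least
$$\frac{2^{1-p}}n\binom nk\leqno(9)$$
such bitstrings. This settles $p=1$, by the term $r=0$ of (1). Now let $p\ge2$. Then $p\le8n^2/s$, so $s':=s/1024$ satisfies $s'/n^2\le1/(128p)$.

{\it Case 1:} $p\le m$. The term $r=p$ gives $\Phi(n,k,s')\le\frac1n\binom nk128^{-p}$, and (9) suffices.

{\it Case 2:} $p>m$. Every window has at least $v/2$ elements and at least $v^2/16$ pairs of elements. Moreover $\binom{p-1}m\ge(p/(2m))^m$.

If $k=2m+1$, place one 1 in the first window, and two 1's in each of $m$ other windows. These bitstrings all have the same parities. Hence some type contains at least
$$\frac1{2v}\cdot\frac v2\binom{p-1}m\Big(\frac{v^2}{16}\Big)^m\ge\frac14\Big(\frac{n^2}{32mp}\Big)^m$$
of them. If $k=2m+2$, place two 1's in each of $m+1$ windows. Then some type contains at least
$$\frac1{2v}\cdot\frac p{m+1}\binom{p-1}m\Big(\frac{v^2}{16}\Big)^{m+1}\ge\frac n{32(m+1)}\Big(\frac{n^2}{32mp}\Big)^m$$
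of them. As $m+1\le2^m$, both numbers are at least $\frac1{32}n^{k-1}(64mp)^{-m}$. Finally $n^k\ge(2m)!\binom nk\ge(m^2/2)^m\binom nk$. So the number of $k$-models is at least
$$\frac1{32n}\binom nk\Big(\frac m{128p}\Big)^m\ge\frac1{32n}\binom nk\Big(\frac{ms'}{n^2}\Big)^m\ge\frac1{32}\Phi(n,k,s').\quad\square$$

{\bf 4.3} The minimum in (1) is easy to evaluate in the two main ranges. Read backwards, the Theorem also bounds the size of any representation of a good code.

{\bf Corollary:} {\it Let $1\le k\le n/2$.

(i) If $k$ is fixed and $16n\le s\le n^2$, then $R(n,k,s)=\Theta\big(n^{k-1}(s/n^2)^m\big)$. If moreover $s=O(n)$, this is $\Theta(n^{\lfloor k/2\rfloor})$.

(ii) There are absolute constants $c_1,c_2>0$ such that for $s\ge\max(16n,n^2/k)$,
$$\frac1{32n}\binom nke^{-c_1n^2/s}\le R(n,k,s)\le\frac{120e}n\binom nke^{-c_2n^2/s}.$$
For $k=\lfloor n/2\rfloor$ this covers all $s\ge16n$.

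(iii) Let $k\ge3$. If $\Mod(C,k)$ has at least $\frac\varepsilon n\binom nk$ members, with pairwise Hamming distance at least 4, then $s(C)\ge\varepsilon n^2/(120c_0)$.}

{\it Proof.} In (i) the term $r=m$ is minimal up to a factor depending on $k$, and $k-1-m=\lfloor k/2\rfloor$.

For (ii), note that $(r/t)^r\ge e^{-t/e}$ for all $r\ge0$ and $t>0$. Taking $t=1024n^2/s$ gives the lower bound. For the upper bound take $t=n^2/(5c_0s)\le k/(5c_0)$ and $r=\lfloor t/e\rfloor$. Then $r\le m$ and $(r/t)^r\le e^{-r}\le e^{1-t/e}$.

In (iii) all rows are singletons by (2). Apply part (a) of the Theorem and bound the minimum by its term $r=1$. $\square$

\section{How to cut a circuit into three}

The idea behind (8) is as follows. Naming a product gate costs a factor of at most $s$, and splits one part of a model into three independent parts. With $r$ gates we pay about $s^r/r!$ and obtain $2r+1$ parts, each of which is compressed by Lemma 1. If every part had weight about $k/r$, this would give (8).

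The difficulty is that the gain from Lemma 1 is proportional to the weight of the part, and one son of a product gate may be very light. But the total weight changes little at such a gate. It is therefore rarely the place where the weight crosses a random threshold. We shall see that the two effects cancel.

{\bf 5.1} The {\it heavy path} of $x\in[f]$ starts at $f$ and ends at a leaf. At a union gate it proceeds to the son that contains the relevant part of $x$. At a product gate it proceeds to the son on whose variables $x$ has the larger weight, going left in case of a tie. The {\it weight at} a gate $d$ is the weight of $x$ on $V(d)$. It never increases along the path.

Fix a gate $d$ and an integer $j\ge1$ with $\Mod(C_d,j)\ne\emptyset$. We construct a circuit $C/d$, which also depends on $j$. For each gate $f$ from which $d$ can be reached, introduce a gate $f/d$ on $V(f)\setminus V(d)$ as follows.
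\begin{itemize}
\item The gate $d/d$ is the leaf consisting of the empty string.
\item If $f\neq d$ is a union gate, $f/d$ is the union of the gates $a/d$, where $a$ runs through the sons from which $d$ can be reached.
\item If $f\neq d$ is a product gate, then $d$ can be reached from exactly one son $a$, since $V(d)\ne\emptyset$. Let $b$ be the other son. The gate $f/d$ is the product of $a/d$ and $b$, where $b$ keeps its subcircuit. It admits the weights $i$ on $a/d$ and $i'$ on $b$ if $f$ admits the weights $i+j$ on $a$ and $i'$ on $b$, and if with these weights the heavy path proceeds to $a$.
\end{itemize}
Induction from $d$ upward shows:

(10)\quad $[f/d]\times\Mod(C_d,j)$ is the set of all $x\in[f]$ whose heavy path visits $d$ with weight $j$.

Since $\Mod(C_d,j)\ne\emptyset$, this also shows that the new unions are disjoint. The output gate of $C/d$ is $f/d$, where $f$ is the output gate of $C$.

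The gates of $C/d$ stem from distinct gates of $C$. Each proper one stems from a proper gate that lies strictly above $d$ or has its variables outside $V(d)$. If $d$ is a product gate with sons $a,b$, then no such gate lies in $C_a$ or $C_b$. Also $C_a$ and $C_b$ share no proper gate. Hence in this case
$$s(C_a)+s(C_b)+s(C/d)\le s(C).\leqno(11)$$

{\bf 5.2} Fix a rational number $h\ge30$, which is part of the input. Parts of weight at most $h$ will not be cut further. Put $A:=4\cdot10^7$ and $\beta:=A/h^2$. For $k\ge1$ let $I(k)$ be the set of integers $r\ge0$ with
$$2r+1\ge k/h\qquad\mbox{and}\qquad r\le\max(0,\ 12k/h-1).$$
One may think of $I(k)$ as the possible numbers of cuts. Define
$$T(n,s,k):=\sum_{r\in I(k)}\frac{(\beta s)^r}{r!}\binom n{k-1-2r}.$$

{\bf Lemma 3:} {\it Let $C$ be a circuit with $n$ variables and size $s$, and let $k\ge1$. Then $\Mod(C,k)$ can be listed in $\frac{60}kT(n,s,k)$ rows.}

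{\it Proof.} We use induction on $k$. If $k\le h$, then $0\in I(k)$ and Lemma 1 applies. So let $k>h$. We may assume that $k\le n$, and hence $k\le s$. Write $T:=T(n,s,k)$.

A {\it threshold} is an integer $\theta$ with $k/6\le\theta\le k/3$. There are at least $\lfloor k/6\rfloor\ge k/12$ thresholds. Given $\theta$, classify each $k$-model by the last gate $d$ on its heavy path at which the weight exceeds $\theta$. The weight does not change at a union gate. So $d$ is a leaf or a product gate.

{\it Case 1:} $d$ is a leaf, necessarily proper. Say it has $n'$ variables. For each weight $j>\theta$ at $d$, the set $\Mod(C_d,j)$ is empty or a row. If it is a row, multiply it by each single member of $\Mod(C/d,k-j)$. By (10) this partitions the models belonging to $d$. The number of rows is at most
$$L_d:=\sum_{k/6<j\le n'}\binom{n-n'}{k-j}.$$
Put $u:=\lceil k/h\rceil$. Then $2\le u\le2k/h$ and $u\in I(k)$. Also $2u+1\le5k/h\le k/6$. For $k/6<j\le n'$ it follows that
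$$\binom{n'}{j-1-2u}\ge\binom j{2u+1}\ge\Big(\frac j{2u+1}\Big)^{2u+1}\ge\Big(\frac h{30}\Big)^{2u}.$$
Vandermonde's identity gives $\binom n{k-1-2u}\ge(h/30)^{2u}L_d$. Keep only the term $r=u$ of $T$, and use $s\ge k\ge u\ge2$. Then
$$T\ge\Big(\frac{\beta s}u\Big)^u\Big(\frac h{30}\Big)^{2u}L_d=\Big(\frac A{900}\Big)^u\Big(\frac su\Big)^uL_d\ge u^2\Big(\frac su\Big)^2L_d\ge skL_d .$$
There are at most $s$ proper leaves. Whatever $\theta$ is, they contribute at most $T/k$ rows in all.

{\it Case 2:} $d$ is a product gate with sons $a,b$. Classify further by the weights $k_1,k_2$ at $a,b$, and put $k_3:=k-k_1-k_2$. The pair $(k_1,k_2)$ is admissible, and
$$\max(k_1,k_2)\le\theta<k_1+k_2 .\leqno(12)$$
Therefore
$$\min(k_1,k_2)\ge1,\qquad\max(k_1,k_2)\ge k/12,\qquad k_3\ge k/3.\leqno(13)$$
In particular $d$ is proper. Moreover each $k_i$ is at most $5k/6$. By (10), with $j=k_1+k_2$, a nonempty class of this kind equals
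$$\Mod(C_a,k_1)\times\Mod(C_b,k_2)\times\Mod(C/d,k_3).$$
Let $n_i,s_i$ be the numbers of variables and the sizes of these three circuits, and put $T_i:=T(n_i,s_i,k_i)$. The numbers $n_i,s_i$ depend on $d$ only. List the three factors recursively and output all products of rows. There are at most
$$\frac{60^3}{k_1k_2k_3}\,T_1T_2T_3\leqno(14)$$
of them.

Choose $\theta$ to minimize the sum of (14) over the nonempty classes of Case 2. We bound this minimum by the average over all thresholds. The class belonging to $(d,k_1,k_2)$ depends on $\theta$ only through (12), which holds for at most $\min(k_1,k_2)$ thresholds. By (13) it contributes to the average at most
$$\frac{12\min(k_1,k_2)}k\cdot\frac{60^3}{k_1k_2k_3}\,T_1T_2T_3\le\frac{432\cdot60^3}{k^3}\,T_1T_2T_3 .\leqno(15)$$
This is the cancellation announced above.

Now expand $T_1T_2T_3$. For $r_i\in I(k_i)$ put $r:=r_1+r_2+r_3+1$. Then $2r+1=\sum(2r_i+1)\ge k/h$. By (13), two of the $k_i$ exceed $h/12$, and for these $r_i\le12k_i/h-1$. For the remaining one $r_i\le12k_i/h$. So $r\le12k/h-1$, and $r\in I(k)$.

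For fixed $d$ and fixed $r_1,r_2,r_3$, Vandermonde's identity gives
$$\sum_{k_1+k_2+k_3=k}\ \prod_{i=1}^3\binom{n_i}{k_i-1-2r_i}\le\binom n{k-1-2r}.$$
For fixed $d$ and fixed $r$, the multinomial theorem and (11) give
$$\sum_{r_1+r_2+r_3=r-1}\ \prod_{i=1}^3\frac{(\beta s_i)^{r_i}}{r_i!}\le\frac{(\beta s)^{r-1}}{(r-1)!}=\frac r{\beta s}\cdot\frac{(\beta s)^r}{r!}.$$
There are at most $s$ gates $d$, and $r\le12k/h\le12k^2/h^2$. So the sum of $T_1T_2T_3$ over all triples $(d,k_1,k_2)$ that occur for some threshold is at most $\frac{12k^2}{\beta h^2}T=\frac{12k^2}AT$. By (15), for the chosen $\theta$ Case 2 yields at most
$$\frac{432\cdot60^3\cdot12}{A}\cdot\frac Tk<\frac{30\,T}k$$
rows. Together with Case 1 this is at most $31T/k\le60T/k$.

As for the delay, there are polynomially many classes, and the nonempty ones are recognized by counting. The numbers (14) are rationals of polynomial length, so $\theta$ is found in polynomial time. Case 1 is a prefix search. Case 2 runs three nested loops over nonempty recursive listings. Between two outputs it makes a bounded number of requests to start or advance a listing of weight at most $5k/6$. Since the recursion has depth $O(\log k)$, the delay is polynomial. $\square$

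{\bf 5.3} Let $C,k,r$ be as in (8), and put $h:=k/(2r+1)$. Then $h\ge k/(3r)\ge30$, and every member of $I(k)$ is at least $r$. Put
$$\lambda:=\beta s\Big(\frac{2k}n\Big)^2=\frac{4A(2r+1)^2s}{n^2}\le\frac{36Ar^2s}{n^2}.$$
Since $36eA<100A=c_0$, we have $e\lambda/r\le c_0rs/n^2\le1$. In particular $\lambda\le r$. By Lemma 3 and (5), the number of rows is at most
$$\frac{120}n\binom nk\sum_{i\ge r}\frac{\lambda^i}{i!}\ \le\ \frac{120}n\binom nk\Big(\frac\lambda r\Big)^r\sum_{i\ge r}\frac{r^i}{i!}\ \le\ \frac{120}n\binom nk\Big(\frac{c_0rs}{n^2}\Big)^r .$$
This establishes (8) and completes the proof of the Theorem.

\section*{References}
\begin{enumerate}
\item[{[A]}] N. Alon, Decomposition of the complete $r$-graph into complete $r$-partite $r$-graphs, Graphs and Combinatorics 2 (1986) 95--100.
\item[{[ABJM]}] A. Amarilli, P. Bourhis, L. Jachiet, S. Mengel, A circuit-based approach to efficient enumeration, ICALP 2017.
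\item[{[BCMS]}] S. Bova, F. Capelli, S. Mengel, F. Slivovsky, Knowledge compilation meets communication complexity, IJCAI 2016.
\item[{[DM]}] A. Darwiche, P. Marquis, A knowledge compilation map, J. Artificial Intelligence Research 17 (2002) 229--264.
\item[{[FR]}] P. Frankl, V. R\"odl, Lower bounds for Tur\'an's problem, Graphs and Combinatorics 1 (1985) 213--216.
\item[{[GS]}] R.L. Graham, N.J.A. Sloane, Lower bounds for constant weight codes, IEEE Trans. Inform. Theory 26 (1980) 37--43.
\item[{[KPSS]}] A. Krapivin, B. Przybocki, N. Sanhueza-Matamala, B. Subercaseaux, Optimal and efficient partite decompositions of hypergraphs, arXiv:2511.11855.
\item[{[KR]}] K.H. Kim, F.W. Roush, On a problem of Tur\'an, in: Studies in Pure Mathematics, Birkh\"auser 1983, 423--425.
\item[{[LV]}] A. Lafourcade, A. Vardy, Lower bounds on trellis complexity of block codes, IEEE Trans. Inform. Theory 41 (1995) 1938--1954.
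\item[{[P]}] O. Pikhurko, Constructions of Tur\'an systems that are tight up to a multiplicative constant, arXiv:2406.07443.
\item[{[VSBR]}] L.G. Valiant, S. Skyum, S. Berkowitz, C. Rackoff, Fast parallel computation of polynomials using few processors, SIAM J. Comput. 12 (1983) 641--644.
\item[{[WS]}] M. Wild, Y. Semegni, Compression with wildcards: All $k$-models of a Binary Decision Diagram, arXiv:1703.08511.
\end{enumerate}

\end{document}
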